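# A Short Proof of the Recanting Witness Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Avin, Shpitser and Pearl showed that a path-specific effect in a Markovian causal model is determined by experiments exactly when the graph has no recanting witness, and that a witness also rules out identification in semi-Markovian models. We give a short, self-contained proof of both statements in their original setting: acyclic graphs, finite domains with at least two values, and two distinct treatment levels. Both follow from one recursion on paths. The counterexample consists of a fair coin and OR gates, and is written directly on the given graph.

## 1 Introduction

A treatment usually reaches an outcome along several routes, and mediation analysis asks how much each route contributes. Natural direct and indirect effects [7], [6] answer this question for one edge and its complement. Path-specific effects [6] answer it for any set of edges. These quantities combine responses to two treatment levels, so they may remain undetermined even if every experiment can be performed.

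The main result of Avin, Shpitser and Pearl [1, Theorems 4 and 5] is that in Markovian models the only obstacle is a *recanting witness*, a variable which passes on its treated value along one path and its untreated value along another. This criterion has since been extended to models with hidden confounders [8], to path interventions [9], and to nested counterfactuals [2]. For bounds in the presence of a witness, see [3]. Our purpose is to simplify its proof.

### 1.1 A Motivating Example

Take a fragment of the AZT example in [1]. A drug $Z$ may cause pneumonia $R$, which affects survival $Y$ both directly and through antibiotics $V$. If we block the edge $V \to Y$ and suppress the background variables, the outcome of interest is

$$f_Y\big(f_R(z),\; f_V(f_R(z^*))\big).$$

Let $z=1$ and $z^*=0$, let $V=R$, and let $Y=R\vee V$. In one model let $R$ be a fair coin $U$, and in another let $R=U\oplus Z$, where $\oplus$ is addition modulo 2. Experiments see a fair coin either way. Yet the outcome above is $U\vee U=U$ in the first model and $(U\oplus 1)\vee U=1$ in the second.

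### 1.2 Outline and Relation to Earlier Proofs

The labor in proving the criterion lies in passing from such an example to an arbitrary graph. The proof in [1] translates the effect into counterfactual logic and rewrites the set of blocked edges until it reaches a fixed point. It shows that rewriting preserves both the effect and the criterion, unblocks all edges but one, and contracts the graph to a four-node counterexample. The general treatment in [2] reduces the question to joint distributions of counterfactuals, and needs a separate result (its Lemma 2) to show that non-identifiability survives when variables are summed out.

We observe that no such passage is needed. A disjunction is unchanged when its arguments are repeated. So if *every* variable below the witness is an OR gate, the calculation of Section 1.1 holds on every graph, however many paths there are and however they overlap. We know of no earlier proof that proceeds this way.

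The ingredients are not ours. The pair $U$, $U\oplus Z$ is a textbook example [5, Section 1.4.4], and the appendix of [1] places an OR gate at the outcome of its four-node graph. Substitution along paths, and the role of a path's first edge, appear in [8] and [9]. Our sufficiency proof is a compact form of a known argument, which gives each child of the treatment its own treatment value [9], [4]. The resulting expression is the edge g-formula of [9].

Sections 2 and 3 give the definitions and the recursion, Section 4 builds the two models, and Section 5 proves the criterion. No proof below relies on a cited result.

## 2 Preliminaries

Let $G$ be a finite directed acyclic graph. Each node $V$ is a variable with a fixed finite domain of at least two values, and $Pa(V)$ is its set of parents. All paths are directed, and a single node counts as a *trivial* path.

**Definition 1** (causal model). *A causal model $M$ on $G$ consists of a distribution over exogenous variables and, for each node $V$, an equation $V=f_V(Pa(V),U_V)$, where $U_V$ is a set of exogenous variables. The model is Markovian if the sets $U_V$ are disjoint and mutually independent. In a semi-Markovian model they may share variables.*

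As in [1], the graph records the arguments of each function, and a function need not vary with all of them. The Appendix shows that nothing hinges on this convention.

An *experiment* $do(\boldsymbol x)$ replaces the equations of a possibly empty set of nodes $\boldsymbol X$ by the constants $\boldsymbol x$. We write $P_{\boldsymbol x}$ for the resulting joint distribution of the nodes, and $P_*$ for the family of all these distributions.

**Definition 2** (identifiability). *A quantity is $P_*$-identifiable in a class of models on $G$ if any two models in the class with the same $P_*$ give it the same value.*

## 3 Path-Specific Effects

Fix distinct nodes $Z$ and $Y$, with $Y$ real-valued, values $z\neq z^*$ of $Z$, and an edge-subgraph $g$ of $G$. Call an edge or path *open* if it lies entirely in $g$, and *blocked* otherwise. Trivial paths are open.

**Definition 3** (path-specific effect [6], [1]). *Put $Z^*=z^*$ and $Z^g=z$. For $V\ne Z$ define recursively*

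$$V^*=f_V\big((W^*)_{W\in Pa(V)},\,U_V\big),\qquad V^g=f_V\big((x_W)_{W\in Pa(V)},\,U_V\big),\tag{1}$$

*where $x_W=W^g$ if $W\to V$ is open and $x_W=W^*$ if it is blocked. The expected $g$-specific effect of $Z$ on $Y$ is $E[Y^g]-E[Y^*]$.*

In the notation of [1], $Y^g$ is $Y_z$ in the modified model $M_g$. Likewise $Y^*$ is $Y_{z^*}$ in both $M$ and $M_g$, since the values $V^*$ solve the equations of both under $do(z^*)$. The distribution of $Y^*$ is given by $P_{z^*}$, so only $Y^g$ is in question.

For a path $p$ from a node $V$ to $Y$, define the *value sent along $p$* by

$$[p]=\begin{cases}V^g&\text{if $p$ is open,}\\ V^*&\text{if $p$ is blocked.}\end{cases}$$

The trivial path at $Y$ has value $Y^g$. For $W\in Pa(V)$, let $Wp$ be the edge $W\to V$ followed by $p$.

**Lemma 1.** *If $p$ is a path from $V\neq Z$ to $Y$, then*

$$[p]=f_V\big(([Wp])_{W\in Pa(V)},\,U_V\big).$$

*Proof:* If $p$ is blocked, so is every $Wp$, and this is the first equation in (1). If $p$ is open, then $Wp$ is open exactly when $W\to V$ is, and this is the second. □

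## 4 Two Indistinguishable Models

Label two values of each variable 0 and 1, with $z^*=0$ and $z=1$. The functions below read any other value as 0. Given a child $R$ of $Z$, let $U$ be a fair exogenous bit private to $R$. For $\theta\in\{0,1\}$, define the Markovian model $M^\theta$ by

$$Z=0,\qquad R=U\oplus\theta Z,\qquad V=\bigvee_{W\in Pa(V)\setminus\{Z\}}W\quad\text{for all other }V,\tag{2}$$

where an empty disjunction is 0.

**Lemma 2.** *$M^0$ and $M^1$ have the same $P_*$.*

*Proof:* In any experiment $Z$ is a constant, the same in both models. Hence $R$ is either forced to the same value in both or is a fair bit in both. The remaining variables are the same functions of $R$ and the forced values. □

## 5 Main Result

**Definition 4** (recanting witness [1]). *A node $R\ne Z$ is a recanting witness if there is an open path from $Z$ to $R$, an open path from $R$ to $Y$, and a blocked path from $R$ to $Y$.*

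**Theorem 1.** *If there is a recanting witness, then neither the distribution of $Y^g$ nor the expected $g$-specific effect is $P_*$-identifiable. This holds in the Markovian models on $G$, and in the semi-Markovian models with any prescribed pattern of shared exogenous variables.*

*Proof:* On an open path from $Z$ to a witness, the node following $Z$ is also a witness: prefix both paths to $Y$ with the open segment between the two nodes. So we may take a witness $R$ for which $Z\to R$ is an open edge. In $M^\theta$ we then have $R^g=U\oplus\theta$ and $R^*=U$.

Starting from the trivial path at $Y$, apply Lemma 1 repeatedly to every path that does not begin at $R$. By (2), each step replaces $[p]$ by the disjunction of the $[Wp]$ with $W\neq Z$. Since $G$ is acyclic, the process ends, and no path from $R$ passes through its parent $Z$. The paths left are therefore exactly those from $R$ to $Y$. At least one is open and at least one is blocked, so

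$$Y^g=\bigvee_{p\text{ from }R\text{ to }Y}[p]\;=\;R^g\vee R^*\;=\;(U\oplus\theta)\vee U.$$

Thus $Y^g$ is a fair bit in $M^0$ and is constantly 1 in $M^1$. The models disagree on $E[Y^g]$, while by Lemma 2 they agree on $P_*$, and hence on $E[Y^*]$. For the semi-Markovian case, add the prescribed shared variables to both models as unused arguments. □

For $V\ne Z$, let $z_V=z$ if some open path from $Z$ to $Y$ begins with the edge $Z\to V$, and let $z_V=z^*$ otherwise.

**Theorem 2.** *If there is no recanting witness, then in every Markovian model on $G$,*

$$P(Y^g=y)=\sum_{\boldsymbol v:\,v_Y=y}\ \prod_{V\ne Z}P_{pa_V}(V=v_V).\tag{3}$$

*Here $\boldsymbol v$ ranges over assignments to the nodes other than $Z$, and $pa_V$ sets each parent $W\ne Z$ of $V$ to $v_W$ and sets $Z$, if it is a parent, to $z_V$. In particular, the distribution of $Y^g$ and the expected $g$-specific effect are $P_*$-identifiable in Markovian models.*

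*Proof:* Paths to $Y$ that begin with the same edge $Z\to V$ are all open or all blocked, since otherwise $V$ would be a witness. So each of them has value $z_V$.

Let $(V')_{V\ne Z}$ be the unique solution of the equations of $M$ when each $f_V$ receives $z_V$ in place of $Z$. Then $[p]=V'$ for every path $p$ from a node $V\neq Z$ to $Y$, by induction on $V$ in topological order. Indeed, the arguments in Lemma 1 are $[Wp]=W'$ for $W\ne Z$, and $[Zp]=z_V$ if $Z$ is a parent. The trivial path now gives $Y^g=Y'$.

The solution $(V')$ equals $\boldsymbol v$ exactly when $f_V(pa_V,U_V)=v_V$ for every $V\ne Z$. These events are independent because the $U_V$ are, and their probabilities are the factors in (3). Summing over $\boldsymbol v$ completes the proof. □

Note that $Y'=Y^h$, where $h$ blocks only the edges $Z\to V$ with $z_V=z^*$. So the proof also recovers the further conclusion of [1] that every identifiable path-specific effect equals one in which only edges leaving $Z$ are blocked.

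## 6 Conclusions

The recanting witness criterion comes down to whether the first edge of a path from $Z$ to $Y$ decides if the path is open. If it does, each child of $Z$ sees one treatment value, and in a Markovian model independence gives a product formula. If it does not, some child sees both values, and OR gates carry both of its responses to the outcome.

As in [1], sufficiency is claimed only for Markovian models. With hidden confounders the appropriate condition is the recanting district criterion of [8], which we have not reproved.

## 7 Appendix: Non-Degenerate Counterexamples

The following strengthening is not needed for the theorem of [1]. It covers definitions of identifiability which exclude zero probabilities or unused arguments.

**Proposition 1.** *The two models in Theorem 1 can be chosen so that every function depends on each of its parents and shared exogenous arguments, and every experiment gives positive probability to every assignment of the unforced nodes.*

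*Proof:* Take any shared exogenous variables to be independent fair bits. Give each node $V$ two more private, independent exogenous variables. One is a switch that is on with probability $\varepsilon>0$. The other is a table of independent uniform values of $V$, indexed by the settings of its parents and shared exogenous arguments. Let $V$ be read from the table when its switch is on, and obey (2) otherwise. Every table is possible, which gives the required dependence. When all switches are on, the unforced nodes are jointly uniform, which gives positivity.

Fix an experiment and condition on all exogenous variables except $U$. Since $Z$ is not a descendant of $R$, it takes a constant value, the same in both models. Let $c\in\{0,1\}$ be the bit as which (2) reads this value. Replacing $U$ by $U\oplus c$ preserves the distribution of $U$ and turns the solution in the first model into the solution in the second. So the models have the same $P_*$.

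As $\varepsilon\to0$, the probability that some switch is on tends to 0. The two expected effects therefore tend to the distinct values obtained in Theorem 1, and they differ for small $\varepsilon$. □
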